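# Beyond Covering Arguments: A Short Stationarity Proof for Semantic Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Abourayya, Kleesiek and Kamp give a stationarity bound for FedCoFiT, a federated method that fine-tunes language models on consensus pseudo-labels. Their proof controls every sampled public gradient through a net of the parameter sphere and two union bounds. However, descent depends only on the mean and variance of the update, and the variance is bounded by assumption. We prove the theorem from one total-variation estimate and one completed square, with no concentration inequality. The resulting bound is at most half the original, allows four times the step size, and has no explicit dependence on model dimension. The spare factor of two, together with one Gaussian integral, also gives the bound conditionally on the event named in the original statement.

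## 1 Introduction

Semantic Consensus [1] lets federated clients collaborate through their answers to public prompts. In its instantiation FedCoFiT, a server picks one answer per prompt, and clients train on these pseudo-labels together with their private data. The public prompts may be shifted and the pseudo-labels may be wrong, so the updates are biased. The main theorem of [1], its Theorem 1, bounds the effect of this bias on stationarity.

The proof in [1] compares the *sampled* public gradient with a reference gradient. It splits the difference into three errors, covers the unit sphere of $\mathbb R^d$ with a net of up to $5^d$ points, and takes union bounds over the net and over time. The outcome enters a descent argument based on a bias–noise decomposition and Young's inequality. Yet the assumed variance bound already pays for the sampling error. This raises a question: **does the theorem need to control the sampled gradient at all?**

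It does not. The contributions of this note are the following.

- We prove the stationarity bound in **two short computations** that involve only means and variances.
- The shorter proof gives a **stronger bound**, with smaller constants, larger step sizes and no finite-sample term.
- For the version **conditioned on the sampling event** of [1], we add one further computation. It needs no net and also reproves Lemma 1 of [1].

## 2 Related Work

The setting and theorem are due to [1], whose proof is the only earlier one we know. We use none of its lemmas as a black box.

Telescoping a smoothness inequality is the standard analysis of nonconvex SGD [3]. The closest general result is that of Ajalloeian and Stich [2, Lemmas 2 and 3], who treat gradients with bounded bias. Our descent step is their inequality, derived here in full for a bias that changes between rounds. Biased SGD has also been used to study augmented data by Xu et al. [8] and corrupted labels by Liu et al. [6]. Our bias estimate merges the two total-variation estimates of [1].

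For the conditional statement, we linearize a squared norm with an auxiliary Gaussian vector. This is a known device, used for example by Hsu, Kakade and Zhang [5]. The tools are therefore all standard. The simplification comes from applying them to the population gradient and conditioning only at the end.

## 3 Method

We use the model of [1]. For a law $\mu$ of prompt–response pairs and $\theta\in\mathbb R^d$, write $L_\mu(\theta)=\int\ell(\theta;x,y)\,d\mu$. The $K$ clients have laws $\mathcal P_i$ and objectives $F_i=L_{\mathcal P_i}$. Their uniform mixture is $\mathcal P$, with prompt marginal $\mathcal P_X$. The private objective $F$ and the reference public objective $G$ both equal $L_{\mathcal P}$.

In round $q$, a public pair has law
$$\nu_q(dx,dy)=Q_X^{(q)}(dx)\,\widetilde{\mathcal P}^{(q)}(dy\mid x),$$
and we put $G^{(q)}=L_{\nu_q}$. The surrogate and reference objectives are
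$$\Phi^{(q)}=\tfrac12F+\tfrac12G^{(q)},\qquad \bar\Phi=\tfrac12F+\tfrac12G .$$
From a fixed $\theta^0$, SGD takes steps $\theta^{t+1}=\theta^t-\eta g^t$ for $0\le t<T$, where step $t$ belongs to round $q(t)$.

The proof compares just two vectors,
$$a^t=\nabla\bar\Phi(\theta^t),\qquad m^t=\nabla\Phi^{(q(t))}(\theta^t).$$
Their distance has a deterministic bound, because they integrate the same bounded function against nearby laws. The identity $2\langle a,m\rangle-\|m\|^2=\|a\|^2-\|m-a\|^2$ then turns this bound into descent.

## 4 Theory

### 4.1 Assumptions

The hypotheses are those of [1]. We abbreviate $v=\sigma^2+\zeta^2/4$, $d=d_\theta$ and $B=B_{\rm pub}$.

**Assumption 1 (Smoothness and gradient moments).** For every step $t$:

(i) $\bar\Phi$ is $\Lambda$-smooth along the iterates, so that
$$\bar\Phi(\theta^{t+1})\le\bar\Phi(\theta^t)-\eta\langle a^t,g^t\rangle+\tfrac12\Lambda\eta^2\|g^t\|^2;$$

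(ii) $\mathbb E[g^t\mid\theta^t,q(t)]=m^t$ and $\mathbb E[\|g^t-m^t\|^2\mid\theta^t,q(t)]\le v$.

**Assumption 2 (Heterogeneity).** Every iterate satisfies $K^{-1}\sum_i\|\nabla F_i(\theta^t)-\nabla F(\theta^t)\|^2\le\zeta^2$. This explains the form of $v$ and is not needed below.

**Assumption 3 (Public data).** For every round $q$:

(i) $\mathrm{KL}(\mathcal P_X\|Q_X^{(q)})\le\tau$;

(ii) $\|\nabla_\theta\ell(\theta;x,y)\|\le G_{\rm grad}$ everywhere;

(iii) $\mathbb E_{x\sim Q_X^{(q)}}\,\mathrm{TV}\big(\mathcal P(\cdot\mid x),\widetilde{\mathcal P}^{(q)}(\cdot\mid x)\big)\le\eta_{\rm pl}$;

(iv) given the past, including $\theta^t$, the public batch at step $t$ consists of $B$ i.i.d. draws from $\nu_{q(t)}$. Its average loss is denoted $G_t$.

### 4.2 Convergence

Let $A_T=\frac1T\sum_{t<T}\|\nabla\bar\Phi(\theta^t)\|^2$ and $D=\bar\Phi(\theta^0)-\inf\bar\Phi$. For $\rho\in(0,1)$, put
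$$\Delta_0=G_{\rm grad}\big(\sqrt{2\tau}+2\eta_{\rm pl}\big),\qquad \kappa=d\log5+\log\frac{2T}\rho,\qquad \Delta_T(\rho)=\Delta_0+4G_{\rm grad}\sqrt{\frac{2\kappa}B}.$$
The sampling event of [1] is
$$\mathcal E=\big\{\|\nabla G_t(\theta^t)-\nabla G(\theta^t)\|\le\Delta_T(\rho)\text{ for all }t<T\big\}.$$
Theorem 1 of [1] states that, for $\eta\le1/(4\Lambda)$ and on $\mathcal E$, the expectation of $A_T$ is at most
$$R=\frac{4D}{\eta T}+2\Lambda\eta v+\frac34\Delta_T(\rho)^2 .$$

**Lemma 1 (Population gradient gap).** *Under Assumption 3(i)–(iii), $\|\nabla G^{(q)}(\theta)-\nabla G(\theta)\|\le\Delta_0$ for all $q$ and $\theta$.*

**Theorem 1 (Stationarity without a sampling term).** *Let Assumptions 1 and 3 hold, and let $0<\eta\le1/\Lambda$ and $\rho\in(0,1)$. Then:*

*(a)* $\displaystyle\quad\mathbb E[A_T]\le\frac{2D}{\eta T}+\Lambda\eta v+\frac14\Delta_0^2\le\frac R2$;

*(b)* $\quad\Pr(\mathcal E)\ge1-\rho/2$ *and* $\mathbb E[A_T\mid\mathcal E]\le R$.

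Both results are proved in Appendix A.

**Remark (The role of the event).** Part (a) takes the expectation under the law in which Assumption 1 is posed. It is an inequality between numbers, so it holds on every event and gives the theorem of [1]. Part (b) gives the theorem if "on $\mathcal E$" is read as conditioning. Appendix B treats the variant in which the public samples are held fixed.

This order of argument also avoids two difficulties in the original proof. That proof equates $m^t-a^t$ with $\frac12(\nabla G_t-\nabla G)(\theta^t)$, although the two differ by a sampling error. It also uses Assumption 1(ii) after restricting to $\mathcal E$, which need not preserve the mean of $g^t$.

**Remark (Sharpness).** The coefficient $\frac14$ in (a) cannot be lowered. Take one client, one prompt and $\ell=y\sin\theta$, where $y=\pm1$ has mean $\varepsilon$ for true labels and $-\varepsilon$ for pseudo-labels. Then $\Delta_0=2\varepsilon$ and $\Phi^{(q)}\equiv0$. Exact gradient steps from $\theta^0=0$ never move, so $A_T=\varepsilon^2=\Delta_0^2/4$ for every $T$.

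## 5 Discussion and Conclusion

The convergence guarantee for FedCoFiT follows from a deterministic bias bound and a completed square. Public sampling affects it only through the variance $v$.

This matters for large models. One always has $A_T\le G_{\rm grad}^2$, while $R\ge24(\log5)\,G_{\rm grad}^2\,d/B$. The original bound is therefore informative only when each public batch has more than $38d$ examples. Theorem 1(a) imposes no such requirement.

Like [1], we analyze a single global SGD sequence. Client drift over several local steps lies outside both analyses.

## Appendix A: Convergence Proofs

We may assume $D<\infty$ and $G_{\rm grad}>0$, since the bounds on $A_T$ are otherwise trivial. The gradient bound justifies differentiation under the integral. It also makes $\bar\Phi$ Lipschitz and, with Assumption 1(ii), makes $g^t$ square-integrable. All expectations in the descent argument are therefore finite.

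### A.1 Proof of Lemma 1

We use Pinsker's inequality $\mathrm{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$ [7, Lemma 2.5], and the fact that $|\mu-\nu|$ has total mass $2\,\mathrm{TV}(\mu,\nu)$.

For a unit vector $u$, let $h(x,y)=\langle u,\nabla_\theta\ell(\theta;x,y)\rangle$, so that $|h|\le G_{\rm grad}$. Changing first the labels and then the prompts gives
$$
\begin{aligned}
\langle u,\nabla G^{(q)}(\theta)-\nabla G(\theta)\rangle
&=\iint h\,(\widetilde{\mathcal P}^{(q)}-\mathcal P)(dy\mid x)\,Q_X^{(q)}(dx)+\iint h\,\mathcal P(dy\mid x)\,(Q_X^{(q)}-\mathcal P_X)(dx)\\
&\le2G_{\rm grad}\,\eta_{\rm pl}+2G_{\rm grad}\sqrt{\tau/2}=\Delta_0 .
\end{aligned}
$$
Take the supremum over $u$. ∎

### A.2 Proof of Theorem 1(a)

**Complete the square.** Assumption 1(ii) gives $\mathbb E\langle a^t,g^t\rangle=\mathbb E\langle a^t,m^t\rangle$ and $\mathbb E\|g^t\|^2\le\mathbb E\|m^t\|^2+v$. By Assumption 1(i) and $\Lambda\eta\le1$,
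$$
\frac2\eta\,\mathbb E\big[\bar\Phi(\theta^t)-\bar\Phi(\theta^{t+1})\big]+\Lambda\eta v
\;\ge\;\mathbb E\big[2\langle a^t,m^t\rangle-\|m^t\|^2\big]
\;=\;\mathbb E\|a^t\|^2-\mathbb E\|m^t-a^t\|^2. \tag{1}
$$

**Average.** Since $m^t-a^t=\frac12(\nabla G^{(q(t))}-\nabla G)(\theta^t)$, Lemma 1 gives $\|m^t-a^t\|^2\le\Delta_0^2/4$. Average (1) over $t<T$. The left side telescopes to at most $2D/(\eta T)+\Lambda\eta v$, and the right side is at least $\mathbb E[A_T]-\Delta_0^2/4$. This is the first inequality of (a). The second follows from $\Delta_0\le\Delta_T(\rho)$. ∎

### A.3 Proof of Theorem 1(b)

We use Hoeffding's lemma [4]: a centered random variable $X$ with values in an interval of length $c$ satisfies $\mathbb Ee^X\le e^{c^2/8}$.

**One Gaussian integral.** Put
$$z^t=\frac{\sqrt B}{4G_{\rm grad}}\big(\nabla G_t-\nabla G^{(q(t))}\big)(\theta^t).$$
Fix $w\in\mathbb R^d$. Given the past, $\langle w,z^t\rangle$ is a sum of $B$ independent centered terms, each in an interval of length $\|w\|/(2\sqrt B)$. Hence $\mathbb Ee^{\langle w,z^t\rangle}\le e^{\|w\|^2/32}$. Integrating over an independent $w\sim N(0,I_d)$ gives
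$$
\mathbb E\,e^{\|z^t\|^2/2}=\mathbb E\,e^{\langle w,z^t\rangle}\le\mathbb E\,e^{\|w\|^2/32}=(16/15)^{d/2}\le5^d. \tag{2}
$$

**Condition last.** By Lemma 1, $\mathcal E$ can fail only if $\|z^t\|^2/2>\kappa$ for some $t$. Markov's inequality for $\sum_te^{\|z^t\|^2/2}$ gives $\Pr(\mathcal E^c)\le T5^de^{-\kappa}=\rho/2$. In particular $\Pr(\mathcal E)>\frac12$. Since $A_T\ge0$, part (a) yields
$$\mathbb E[A_T\mid\mathcal E]\le\mathbb E[A_T]/\Pr(\mathcal E)\le R.\qquad∎$$

## Appendix B: Holding the Public Samples Fixed

This appendix is not needed for Theorem 1. One may wish to fix the collection $W$ of all public batches and average only over the remaining noise. This calls for moment conditions given $W$, which [1] does not state. The ones matching the bias used in its proof are
$$
\mathbb E[g^t\mid\theta^t,W]=\hat m^t:=\tfrac12(\nabla F+\nabla G_t)(\theta^t),\qquad
\mathbb E\big[\|g^t-\hat m^t\|^2\mid\theta^t,W\big]\le v. \tag{3}
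$$
The event $\mathcal E$ involves the iterates, so $W$ alone does not determine it. We use instead
$$\mathcal E_W=\{U\le\Delta_T(\rho)^2\},\qquad U=\frac1T\sum_{t<T}\mathbb E\big[\|(\nabla G_t-\nabla G)(\theta^t)\|^2\mid W\big].$$
This event occurs whenever the public samples guarantee $\mathcal E$, that is, whenever $\Pr(\mathcal E\mid W)=1$.

**Proposition 1 (Fixed public samples).** *In Theorem 1, replace Assumption 1(ii) by (3). Then $\mathbb E[A_T\mid W]\le R/2$ on $\mathcal E_W$, and $\Pr(\mathcal E_W)\ge1-\rho$.*

*Proof.* Apply (1) conditionally on $W$, with $\hat m^t$ in place of $m^t$. Averaging gives $\mathbb E[A_T\mid W]\le2D/(\eta T)+\Lambda\eta v+U/4$, which proves the first claim.

Let $V=\frac1T\sum_t\mathbb E[\|z^t\|^2\mid W]$. Lemma 1 and Minkowski's inequality give $\sqrt U\le\Delta_0+4G_{\rm grad}\sqrt{V/B}$. Jensen's inequality and (2) give $\mathbb Ee^{V/2}\le5^d$. Hence $\Pr(\mathcal E_W^c)\le\Pr(V>2\kappa)\le5^de^{-\kappa}\le\rho$. ∎

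**Why the event must change.** The bound $\mathbb E[A_T\mid W]\le R$ can fail on $\mathcal E$ itself. Take $K=d=1$, one prompt, and $\ell=(1-2y)\cos\theta$, with labels and pseudo-labels uniform on $\{\pm1\}$. Then $\bar\Phi=\cos\theta$, $\Lambda=1$ and $\Delta_0=0$. Let $\theta^0=0$, $\eta=\frac14$, $B=T$ and $g^t=\hat m^t+\xi^t$, where the $\xi^t$ are i.i.d. uniform on $\{-1,0,1\}$ and independent of $W$. Both Assumption 1(ii) and (3) hold with $v=\frac23+\frac1T$, so $R\to\frac13$ as $T\to\infty$.

With positive probability, all pseudo-labels equal $1$ and all $\xi^t$ vanish. Then $\theta^t\equiv0$ and $\mathcal E$ occurs. Given only this value of $W$, however, $\hat m^t=0$ and $\theta^t$ is a random walk. It satisfies $\mathbb E[\sin^2\theta^t\mid W]=\frac12(1-c^t)$, where $c=\frac13(1+2\cos\frac12)\in(0,1)$. Thus $\mathbb E[A_T\mid W]\to\frac12>\frac13$.
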